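# Symmetry Is Not Free: The Measurement Cost of Learning a Distribution from One Incomplete Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many linear measurements are needed to learn a group-invariant distribution when every sample is seen through the same incomplete operator. For a $k$-dimensional distribution, parameter counting suggests about $k+\kappa$ measurements, where $\kappa$ is a multiplicity ratio of the group action. We show that this count can be wrong by an unbounded amount. For all $k\ge\kappa\ge\kappa_0$, with $\kappa_0$ an absolute constant, we give an explicit distribution that almost every operator with at most $k+c\sqrt{k\kappa}$ rows confuses with a second invariant $k$-dimensional distribution. Next, we prove a sufficient condition of the same order for every compact group, so the worst-case overhead of learning is $\Theta(\kappa+\sqrt{k\kappa})$ for $\kappa\ge\kappa_0$. Finally, we show that the parameter count is sufficient, up to one measurement, for cyclic groups.

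## 1 Introduction

In many imaging systems clean signals are never available, and a signal model must be learned from measurements. A fixed incomplete operator reveals nothing about its nullspace. Equivariant imaging [1] overcomes this by assuming that the signal distribution is invariant under a group of transformations, which turns one operator into many.

Specifically, let a compact group $G$ act continuously on $\mathbb R^n$ by orthogonal matrices $T_g$. Signals $x$ are drawn from an unknown invariant distribution $p$ of dimension $k$, and we observe $Ax$ for a known $A\in\mathbb R^{m\times n}$. Suppose the complex irreducible representations in the action have dimensions $s_j$ and multiplicities $c_j$. The relevant parameter of the action is the *multiplicity ratio*
$$\kappa:=\max_j c_j/s_j .$$
For copies of the regular representation of a finite group, $\kappa=n/|G|$.

If $p$ were known, $m>k$ generic measurements would recover almost every signal [5]. The difference $m-k$ is therefore the overhead of having to learn $p$. With $|G|$ independent operators, $m>k+n/|G|$ suffices to identify the support [2]: each operator pays $k$ measurements for its own signal, and the remaining $n$ are shared. The analogous count for the operators $AT_g$ is $m>k+\kappa$, and the experiments of Tachella, Chen and Davies [2] suggest that it is right for typical models. Whether a count of this form is a valid guarantee has, to our knowledge, remained open.

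*Our main result is that it is not: the overhead can be of order $\sqrt{k\kappa}$, so no function of $\kappa$ alone bounds it.* Our contributions are:

- A necessary condition $m>k+c\sqrt{k\kappa}$ for an explicit distribution. Below this threshold almost every operator fails, even if the learner knows that the distribution is $k$-dimensional (Theorem 2.1).
- A sufficient condition for all compact groups, which shows that the lower bound has the right order (Theorem 2.3).
- A sufficient condition $m>k+\kappa+1$ for cyclic groups, which shows that the square-root term depends on the structure of the group (Proposition 2.5).

**Summary of related work:** The closest work is [2]. It shows that $m\ge\kappa$ is necessary, proves that $m>2k+\kappa+1$ identifies the support and the distribution for cyclic groups, and conjectures the same bound on supports for all compact groups. Its analysis concerns points that are consistent with the measured support. Such points do not by themselves give a second distribution, because their masses must also balance exactly under all the operators $AT_g$. Achieving that balance with nonnegative masses is the main difficulty here. Appendix B discusses further work and the origins of our tools.

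**Notation:** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $B^\dagger$ for the pseudoinverse, and $A_\#p$ for the law of $Ax$ when $x\sim p$.

## 2 Identifiability from a single operator

**Definition 2.1.** A probability measure on $\mathbb R^n$ is *$k$-dimensional* if it is carried by a countable union of compact sets, each of upper box-counting dimension at most $k$.

**Definition 2.2.** An operator $A$ *identifies* an invariant probability measure $p$ if $p$ is the only invariant probability measure $q$ with $A_\#q=A_\#p$.

As in [2], the model is fixed first, and we ask whether Lebesgue-almost every operator identifies it. Let $m^*(k,\kappa)$ be the least $m$ for which this holds for every $n$, every action on $\mathbb R^n$ with ratio at most $\kappa$, and every invariant $k$-dimensional $p$.

### 2.1 Necessary conditions for identifiability

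Given integers $k\ge\kappa$, choose $M=2^N$ with $4k/\kappa\le M<8k/\kappa$, and set $n=M\kappa$ and $G=\mathbb F_2^N$. Assign to each coordinate $j\in[n]$ a frequency $a(j)\in G$, using every frequency $\kappa$ times. Define
$$(T_gx)_j=\chi_j(g)\,x_j,\qquad \chi_j(g)=(-1)^{a(j)\cdot g}.$$
This action has ratio $\kappa$. It describes dyadic shifts of a $\kappa$-channel signal in the Walsh basis.

Our signals are integer vectors with a sparse real perturbation:
$$\mathcal X=\{x\in\mathbb R^n:\text{at most $k$ coordinates of $x$ are not integers}\}.$$
For $D\subseteq[n]$, let $\lambda_D$ be the product of Lebesgue measure on the coordinates in $D$ and counting measure on $\mathbb Z$ on the others. Define
$$p^*\ \propto\ e^{-\sqrt{\|x\|}}\sum_{|D|\le k}\lambda_D .\tag{1}$$
This probability measure is invariant, $k$-dimensional and supported on $\mathcal X$. All its moments are finite.

**Theorem 2.1.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following holds for all integers $k\ge\kappa\ge\kappa_0$. Suppose*
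$$m\le k+c\sqrt{k\kappa}$$
*and all $m\times m$ minors of $A\in\mathbb R^{m\times n}$ are nonzero. Then there is an invariant $k$-dimensional probability measure $q$ with*
$$A_\#q=A_\#p^*\qquad\text{and}\qquad q(\mathcal X)<1 .$$

**Remark.** A Gaussian operator satisfies the minor condition with probability one. In contrast, $|G|$ independent operators identify $\mathcal X$ as soon as $m>k+\kappa$, by applying [2] to its bounded pieces. Transformed copies of one operator are thus weaker than the same number of independent operators. The weight in (1) matters little: the proof works for any invariant integrable weight that is at least a constant multiple of $e^{-\eta\|x\|}$ for each $\eta>0$.

The proof, in Appendix C, places mass on spurious signals $v$. For each $g$, a displacement $\pm T_gw$ with $w\in\ker A$ moves $v$ onto a face of $\mathcal X$, and $AT_g$ cannot see this displacement. Discrepancy theory supplies many patterns of faces and signs. An independence lemma then lets us weight these patterns so that the mass arriving on $\mathcal X$ is exactly the same for every $g$.

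For small $k$, a simpler obstruction suffices.

**Proposition 2.2.** *For integers $1\le k\le\kappa$, we have $m^*(k,\kappa)\ge k+\kappa$, already for the group of order two.*

### 2.2 Sufficient condition for identifiability

**Theorem 2.3.** *Let $p$ be $k$-dimensional and invariant under an action with ratio $\kappa$. If*
$$m>k+\sqrt{(m+k)\kappa}+1,\tag{2}$$
*then almost every $A\in\mathbb R^{m\times n}$ identifies $p$. In particular, $m>k+\sqrt{(2k+1)\kappa}+\kappa+1$ suffices.*

Together, the three statements determine the overhead.

**Corollary 2.4.** *For all integers $k\ge1$ and $\kappa\ge\kappa_0$, with absolute implied constants,*
$$m^*(k,\kappa)=k+\Theta\big(\kappa+\sqrt{k\kappa}\big).$$

### 2.3 Single generator case

**Proposition 2.5.** *Let $p$ be invariant and $k$-dimensional. Suppose that some $T_g$ has no complex eigenvalue of multiplicity above $\kappa$, as is the case for a generator of a cyclic group. If $m>k+\kappa+1$, then almost every $A$ identifies $p$.*

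**Remark.** For distributions, this removes $k$ measurements from the cyclic bound of [2]. By Proposition 2.2, it is within two measurements of optimal when $k\le\kappa$.

## 3 Recovery guarantees

Identifiability decides whether learning from samples is possible. Let $\hat\mu_t$ be the empirical law of $t$ independent measurements, and let $d_{\rm BL}$ be the bounded-Lipschitz metric. Let $\hat p_t$ minimize $d_{\rm BL}(A_\#q,\hat\mu_t)$ over invariant probability measures $q$, up to an error $1/t$.

**Proposition 3.1.** *If $A$ identifies $p$, then $\hat p_t\to p$ weakly, almost surely. In the setting of Theorem 2.1, no estimator is consistent at both $p^*$ and $q$.*

## A Limitations

Theorem 2.1 requires $\kappa\ge\kappa_0$, and our constant is large. We do not know whether the square-root term is needed for $\kappa=1$. The construction also uses the unbounded support of $p^*$, so it leaves the threshold for compactly supported distributions open. It is a worst-case result and does not contradict the experiments of [2] on typical models. We do not address the conjecture of [2] about supports. Our sufficient conditions concern generic operators and give neither rates nor efficient algorithms.

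## B Related work

The monograph [3] surveys learning from incomplete measurements. AmbientGAN [4] identifies distributions from rich random families of operators, and [6] studies approximate identification from binary measurements.

Our lower bound uses several classical ideas. Alternating masses on the vertices of a parallelepiped have vanishing projections along its edges. These are the switching components of tomography [7], and identity (7) is a weighted version. Discrepancy theory was used to keep Fourier sums away from zero in [10]. The differencing in Lemma C.3 resembles the proof of the Darmois–Skitovich theorem [11]. Lemma C.4 rests on the partition-of-unity property of box splines [12].

The proof of Theorem 2.3 measures dimension through a Gaussian channel [13, 14], in the spirit of heat-flow proofs of multilinear Kakeya and Brascamp–Lieb inequalities [15, 16]. Proposition 2.5 adapts the dimension count of [2] by holding one signal fixed.

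## C Proofs of necessary conditions

We use Spencer's theorem [8] and the rounding bound that follows from it by [9].

**Fact C.1.** *There is an absolute constant $C_0\ge3$ such that, for every matrix $B$ with at most $M$ rows, at most $M$ columns and entries in $[-1,1]$:*

*(a) some sign vector $e$ satisfies $\|Be\|_\infty\le C_0\sqrt M$;*

*(b) every real vector $z$ can be rounded, each entry up or down, to an integer vector $z'$ with $\|B(z-z')\|_\infty\le C_0\sqrt M$.*

Set $\kappa_0=1536C_0^2$ and $c=1/(800C_0)$, and define
$$r=k-N-1,\qquad \gamma=\Big\lfloor \frac{r}{32C_0\sqrt M}\Big\rfloor,\qquad m_0=r+\gamma-N-1 .$$
Since $M\ge4$, we have $N+1\le\frac32\sqrt M\le M\le k/2$. Hence $r\ge k/2>\kappa M/16$, and $r/(32C_0\sqrt M)\ge3C_0\sqrt M$. It follows that
$$2C_0\sqrt M\le\gamma\le\frac r{32C_0\sqrt M},\qquad 2r+\gamma=m_0+k<3k,\qquad n\ge4k .\tag{3}$$
Moreover,
$$m_0-k=\gamma-2(N+1)\ge\frac\gamma2\ge \frac{k}{256C_0\sqrt M}\ge c\sqrt{k\kappa}.$$

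It suffices to treat $m=m_0$. Indeed, appending generic rows to $A$ preserves the minor condition, and two measures with the same image under the larger matrix have the same image under $A$.

### C.1 Properties of templates

A *template* is a triple $F=(J^+,J^-,b)$ with $J^\pm\subseteq[n]$ and $b=b_F:G\to\{\pm1\}$. Put $\varepsilon_j(g)=b(g)\chi_j(g)$ and
$$D_g(F)=\{j: j\in J^{\varepsilon_j(g)}\},\qquad D'_g(F)=\{j:j\in J^{-\varepsilon_j(g)}\}.$$
Counting one coordinate at a time gives
$$|D'_g|+|D_g|=|J^+|+|J^-|,\qquad |D'_g|-|D_g|=b(g)s(g),\tag{4}$$
where $s(g)=\sum_{j\in J^-}\chi_j(g)-\sum_{j\in J^+}\chi_j(g)$.

Call $F$ *admissible* if $|J^+|+|J^-|\le2r+\gamma$ and, for all $g$,
$$|D_g|\le r,\qquad |D'_g|\ge m_0 .$$
Let $\mathcal F$ be the finite set of admissible templates, and let $\mathcal F(D,g)=\{F\in\mathcal F:D_g(F)=D\}$. Two kinds of involution preserve $\mathcal F$.

- *Negation.* The template $-F=(J^-,J^+,-b)$ has the same sets $D_g,D'_g$ as $F$.
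- *Shift by $h\in G$.* The template $F^h$ has sets $\{j:j\in J^{\pm\chi_j(h)}\}$ and sign function $g\mapsto b(g+h)$. It satisfies $D_g(F^h)=D_{g+h}(F)$, and likewise for $D'$.

In particular, $K_D:=|\mathcal F(D,g)|$ does not depend on $g$.

**Lemma C.2.** *Let $I\subseteq[n]$ with $|I|\le r$, let $h\ne0$, and let $H=\{j:\chi_j(h)=\sigma\}$, with $\sigma\in\{\pm1\}$, contain at least half of $I$. There are two templates of the form $(I,J,b)$ whose sign functions differ exactly at $h$, and which both satisfy*
$$b(0)=1,\qquad |I|+|J|=2r+\gamma,\qquad |D_g|\le r\ \text{ for all }g .$$

*Proof.* Given the size condition, (4) shows that $|D_g|\le r$ is equivalent to $b(g)s(g)\ge\gamma$. We will arrange $|s|\ge\gamma$ and take $b=\operatorname{sign}s$.

Let $J=J_1\cup J_2$. Here $J_2\subseteq H^c$ is any set of size $r+\gamma-|I\cap H|$, which lies in $[\gamma,n/2]$. The set $J_1\subseteq H$ will have size $L=r-|I\setminus H|\in[r/2,r]$. These sizes give
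$$|I|+|J|=2r+\gamma,\qquad s(0)=2r+\gamma-2|I|\ge\gamma,\qquad \sigma s(h)=-\gamma .$$

We choose $J_1$ so that $|s(g)|\ge3\gamma$ for $g\notin\{0,h\}$. Let $P=\{a:(-1)^{a\cdot h}=\sigma\}$. For $a\in P$, let $z(a)\in\{0,\dots,\kappa\}$ be the number of coordinates of frequency $a$ in $J_1$, and put $\hat z(g)=\sum_{a\in P}(-1)^{a\cdot g}z(a)$. Then $\hat z(g+h)=\sigma\hat z(g)$, and $s(g)=\hat z(g)-t_g$ with $t_g$ determined by $I$ and $J_2$.

Let $\mathcal R$ contain one representative of each nonzero coset of $\{0,h\}$. For $g\in\mathcal R$, pick $\tau_g\in\{0,8\gamma,16\gamma\}$ at distance at least $4\gamma$ from both $|t_g|$ and $|t_{g+h}|$. This is possible because each of these two numbers excludes at most one choice. By Fact C.1(a) and (3), there are signs $e_g$ with
$$\Big|\sum_{g\in\mathcal R}e_g\tau_g(-1)^{a\cdot g}\Big|\le16\gamma C_0\sqrt M\le \frac r2\qquad(a\in P).$$
Therefore
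$$z_0(a)=\frac2M\Big(L+\sum_{g\in\mathcal R}e_g\tau_g(-1)^{a\cdot g}\Big)\in[0,3r/M]\subseteq[0,\kappa].$$
Orthogonality on $P$ gives $\hat z_0(0)=L$ and $\hat z_0(g)=e_g\tau_g$ for $g\in\mathcal R$.

Round $z_0$ by Fact C.1(b), using the rows indexed by $\mathcal R\cup\{0\}$. Then add or remove at most $C_0\sqrt M$ units, staying in $[0,\kappa]$, to restore the total $L$. The resulting $z$ has $|\hat z(g)-e_g\tau_g|\le2C_0\sqrt M\le\gamma$. Hence $|s(g)|\ge3\gamma$ and $|s(g+h)|\ge3\gamma$ for all $g\in\mathcal R$. This gives the first template.

For the second, remove $\gamma$ elements from $J_2$ and add $\gamma$ elements of $H\setminus J_1$. This preserves $s(0)$, changes $\sigma s(h)$ to $+\gamma$, and changes every other $s(g)$ by at most $2\gamma$. ∎

**Lemma C.3.** *Consider the matrix with rows $(D,g)$, where $|D|\le r$ and $g\in G$, columns $F\in\mathcal F$, and entries $b_F(g)\mathbf 1\{D_g(F)=D\}$. Its rows are linearly independent.*

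*Proof.* Suppose $\sum_gb_F(g)\,\omega(D_g(F),g)=0$ for all $F\in\mathcal F$. Applying this to $F^h$ gives $\sum_gb_F(g)\,\omega(D_g(F),g+h)=0$. Fix a character $\chi$ of $G$, multiply by $\chi(h)$ and sum over $h$. With $\omega_\chi(D)=\sum_h\chi(h)\omega(D,h)$, we obtain
$$\sum_gb_F(g)\chi(g)\,\omega_\chi(D_g(F))=0\qquad(F\in\mathcal F).\tag{5}$$
By Fourier inversion, it suffices to show that each $\omega_\chi$ is zero.

By Möbius inversion, write $\omega_\chi(D)=\sum_{I\subseteq D}\alpha_I$ for $|D|\le r$. Suppose some coefficient is nonzero. Let $\operatorname{aff}(I)\subseteq G$ be the affine span of the frequencies in $I$, with $\operatorname{aff}(\emptyset)=\emptyset$. Among sets with $\alpha_I\ne0$, choose $I$ so that $\mathcal A=\operatorname{aff}(I)$ is as large as possible and, subject to that, $|I|$ is as small as possible. Choose $S\subseteq I$ with $|S|\le N+1$ and $\operatorname{aff}(S)=\mathcal A$.

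Let $F=(I,J,b)$ be a template from Lemma C.2. It has $|D'_g|\ge r+\gamma=m_0+N+1$. Hence $F_U=(I\setminus U,J,b)$ is admissible for every $U\subseteq S$. Multiply (5) for $F_U$ by $(-1)^{|U|}$ and sum over $U$. To evaluate the result, let
$$\mathcal C=\{g:\varepsilon_j(g)=1\text{ for all }j\in S\}.$$

If $g\notin\mathcal C$, some $j\in S$ has $\varepsilon_j(g)=-1$. Then $D_g(F_U)$ does not depend on whether $j\in U$, and the terms for this $g$ cancel.

If $g\in\mathcal C$, then $S\subseteq D_g(F)$ and $D_g(F_U)=D_g(F)\setminus U$, so
$$\sum_{U\subseteq S}(-1)^{|U|}\omega_\chi(D_g(F_U))=\sum_{S\subseteq I'\subseteq D_g(F)}\alpha_{I'} .$$
Every element of $\mathcal A$ is a sum of an odd number of frequencies from $S$. Thus $\varepsilon_j(g)=1$ whenever $a(j)\in\mathcal A$, and the coordinates of $D_g(F)$ with frequency in $\mathcal A$ are exactly those of $I$. A nonzero term on the right has $\operatorname{aff}(I')=\mathcal A$ by maximality. It therefore has $I'\subseteq I$, and then $I'=I$ by minimality. So the right side equals $\alpha_I$.

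We conclude that $\sum_{g\in\mathcal C}b(g)\chi(g)=0$ for every template supplied by Lemma C.2.

If $\mathcal A=G$, then $\mathcal C=\{0\}$ and the sum is $1$, a contradiction. Otherwise $\mathcal A$ lies in a hyperplane $\{a:(-1)^{a\cdot h}=\sigma\}$ with $h\neq0$, and we compare the two templates for this $h$.

- If $I\ne\emptyset$, then $h\in\mathcal C$ for exactly one of them, so their sums differ by $\pm1$.
- If $I=\emptyset$, then $\mathcal C=G$ for both, so their sums differ by $\pm2$.

In either case the two sums cannot both vanish. ∎

By Lemma C.3, there are real numbers $\beta_{F,h}$ such that
$$\sum_{F\in\mathcal F(D,g)}b_F(g)\,\beta_{F,h}=K_D\,\mathbf 1\{g=h\}\qquad(|D|\le r,\ g,h\in G).\tag{6}$$
Replacing $\beta_{F,h}$ by $(\beta_{F,h}-\beta_{-F,h})/2$ preserves (6), so we may assume $\beta_{-F,h}=-\beta_{F,h}$.

### C.2 Measures associated with templates

Let $W=\ker A$ and $E=\mathbb R^n\times W$, with Lebesgue measure $dv\,dw$. For $F\in\mathcal F$ and $g\in G$, define linear maps on $E$ by
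$$\pi_F=\big(((v+w)_j)_{j\notin J^+},\ ((v-w)_j)_{j\notin J^-}\big),$$
$$x_{F,g}=v+b(g)T_gw,\qquad x'_{F,g}=v-b(g)T_gw .$$
Since $T_g^2$ is the identity, $AT_g\,x_{F,g}=AT_gv$.

Fix $F$ and $g$, drop the subscripts on $x$ and $x'$, and put $z=(x'_j)_{j\notin D'_g}$. The entries of $\pi_F$ are a reordering of $\big((x_j)_{j\notin D_g},z\big)$. The pair $(x,x')$ is subject only to $AT_g(x-x')=0$. The columns of $AT_g$ indexed by $D'_g$ have rank $m_0$, by admissibility and the minor condition. Hence the map $(v,w)\mapsto(x,z)$ is surjective, and so is $\pi_F$.

Give the fibres of $\pi_F$ translates of one Lebesgue measure, normalized so that integrating over all fibres gives $dv\,dw$. Let $\mu_F$ be the sum of these measures over the fibres above integer points. It does not depend on $g$. It is carried by countably many affine spaces of dimension
$$|J^+|+|J^-|-m_0\le k .$$

Call a function on $E$ *regular* if it is continuous, vanishes for large $\|w\|$, and decays exponentially in $\|v\|$ uniformly in $w$.

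**Lemma C.4.** *There is a compactly supported probability measure $\nu_{F,g}$ on $E$ such that, whenever $Q=Q'*\nu_{F,g}$ with $Q'$ regular,*
$$(x_{F,g})_\#(Q\mu_F)=\Big(\int_WQ\big(x-b(g)T_gw,\,w\big)\,dw\Big)\,\lambda_{D_g(F)}(dx).$$

*Proof.* Complete $(x,z)$ to linear coordinates $(x,z,t)$ on $E$, so that $dv\,dw=c_1\,dx\,dz\,dt$ for a constant $c_1$. In these coordinates, $\mu_F$ is $c_1$ times the product of $\lambda_{D_g}(dx)$, counting measure on integer $z$, and $dt$. The image measure thus has density $c_1\sum_z\int Q\,dt$ with respect to $\lambda_{D_g}$.

Let $\nu_{F,g}$ be uniform on the unit cube in the $z$ coordinates, with $x=0$ and $t=0$. Integer translates of the cube tile space, so $\sum_zQ=\int Q'\,dz=\int Q\,dz$ for every $x,t$. The density is therefore $c_1\iint Q\,dz\,dt$. This equals the stated integral because $(v,w)\mapsto(x,w)$ preserves volume. ∎

### C.3 Proof of Theorem 2.1

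**Step 1: an exact balance.** For $\xi\in\{\pm1\}^G$, put $L_\xi=\frac12\sum_h\xi_hT_h$. Given a function $\phi$ on $E$, define
$$Q_F(v,w)=\sum_\xi\Big(1-\sum_h\beta_{F,h}\xi_h\Big)\phi(v-L_\xi w,w),\qquad f(x,w)=\sum_\xi\phi(x-L_\xi w,w).$$
We claim that, for all $D$ and $g$,
$$\sum_{F\in\mathcal F(D,g)}Q_F\big(x-b_F(g)T_gw,\,w\big)=K_D\,f(x,w).\tag{7}$$

Fix a sign $\sigma$. By negation, $K_D/2$ templates in $\mathcal F(D,g)$ have $b_F(g)=\sigma$. By (6) and the oddness of $\beta$, their coefficients $1-\sum_h\beta_{F,h}\xi_h$ add up to $\frac{K_D}2(1-\sigma\xi_g)$. Their total contribution is thus
$$K_D\sum_{\xi:\,\xi_g=-\sigma}\phi\big(x-(L_\xi+\sigma T_g)w,\,w\big)=K_D\sum_{\xi:\,\xi_g=\sigma}\phi(x-L_\xi w,\,w).$$
Adding the two signs proves (7).

**Step 2: choice of $\phi$.** Fix some $F_*\in\mathcal F$, which exists by Lemma C.2. Since $\pi_{F_*}$ is surjective, the support of $\mu_{F_*}$ contains a point $(v_*,w_*)$ with $v_*+w_*=1$ off $J^+$ and $v_*-w_*=0$ off $J^-$. By (3), at least $n-(2r+\gamma)>k$ coordinates of $v_*$ equal $1/2$. Hence $v_*\notin\mathcal X$.

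Let $\Theta_\xi(v,w)=(v-L_\xi w,w)$, and let $\nu$ be the convolution of the finitely many measures $(\Theta_\xi)_\#\nu_{F,g}$, over all $\xi,F,g$. Set
$$\phi=\phi_0*\nu,\qquad \phi_0(v,w)=e^{-\eta\|v\|}\psi(w).$$
Here $\psi\ge0$ is continuous, compactly supported, and positive on a ball large enough that $\phi(v_*,w_*)>0$. Neither $\nu$ nor $\psi$ depends on $\eta>0$.

For each $\xi,F,g$, we can write $\phi=\phi_1*(\Theta_\xi)_\#\nu_{F,g}$ with $\phi_1$ regular. Then $\phi\circ\Theta_\xi=(\phi_1\circ\Theta_\xi)*\nu_{F,g}$. By linearity, Lemma C.4 applies to $Q_F$ for every $g$.

**Step 3: positivity.** There is $R$, independent of $\eta$, such that $\phi$ vanishes for $\|w\|>R$. Convolution preserves the inequality $\phi_0(v',w)\le e^{\eta\|v-v'\|}\phi_0(v,w)$, and $\|L_\xi\|\le M/2$. Therefore
$$|\phi(v-L_\xi w,w)-\phi(v,w)|\le(e^{\eta MR/2}-1)\,\phi(v,w).$$
The coefficients defining $Q_F$ sum to $2^M$ over $\xi$ and do not depend on $\eta$. For small enough $\eta$, it follows that
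$$Q_F\ge2^{M-1}\phi\ge0\qquad\text{for all }F\in\mathcal F .$$

**Step 4: the second distribution.** Let $q_0$ be the $v$-marginal of $\sum_FQ_F\mu_F$. By Lemma C.4 and (7), for every $g$,
$$\sum_F(x_{F,g})_\#(Q_F\mu_F)=\Big(\int_Wf(x,w)\,dw\Big)\sum_{|D|\le r}K_D\lambda_D=:p_0 .$$
The right side does not depend on $g$. The integral is $O(e^{-\eta\|x\|})$, so $p_0\le C_1p^*$ for some finite $C_1$. In particular, $p_0$ and $q_0$ have the same finite mass. Since $AT_gx_{F,g}=AT_gv$,
$$(AT_g)_\#q_0=(AT_g)_\#p_0\qquad\text{for all }g .$$

Let $p_1$ and $q_1$ be the averages of $(T_g)_\#p_0$ and $(T_g)_\#q_0$ over $G$. They are invariant, $A_\#p_1=A_\#q_1$, and $p_1\le C_1p^*$. Hence
$$q=p^*+(q_1-p_1)/C_1$$
is an invariant probability measure with $A_\#q=A_\#p^*$. It is carried by countably many affine spaces of dimension at most $k$.

Finally, $Q_{F_*}$ is positive near $(v_*,w_*)$, and $\mathcal X$ is closed and invariant. Thus $q_1(\mathcal X^c)>0$, while $p^*$ and $p_1$ vanish on $\mathcal X^c$. So $q(\mathcal X)<1$. ∎

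### C.4 Proof of Proposition 2.2

Let the group of order two act on $\mathbb R^k\oplus\mathbb R^\kappa$ by negating the second block. Let $p$ be the standard Gaussian on the first block. If $m<k+\kappa$, then $\ker A$ contains a unit vector $(w_1,w_2)$. The centred Gaussian with covariance $(\mathrm{Id}-w_1w_1^T)\oplus w_2w_2^T$ is invariant and differs from $p$. It has the same image under $A$, because $A(w_1,0)=-A(0,w_2)$. ∎

## D Proofs of sufficient conditions

Auxiliary notation is local to this appendix, and $I(\cdot\,;\cdot)$ denotes mutual information.

Both proofs use the following coupling. Suppose $q$ is invariant and $A_\#q=A_\#p$, and let $T_1,\dots,T_R$ be matrices of the action. Draw $v\sim q$, and draw $x_i$ from the conditional law of $x\sim p$ given $Ax=AT_iv$. Since $AT_iv\sim A_\#p$,
$$x_i\sim p\quad\text{and}\quad Ax_i=AT_iv\ \text{ almost surely, for every }i.\tag{8}$$

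### D.1 Proof of Theorem 2.3

**Lemma D.1.** *There are matrices $T_1,\dots,T_R$ of the action and weights $w_i>0$ with sum $1$ such that, for all real $t_i$,*
$$\Big\|\sum_iw_it_iT_i\Big\|_F^2\le\kappa\sum_iw_it_i^2 .$$

*Proof.* Write a real matrix $C$ in a unitary basis adapted to the irreducible decomposition. Let $C_{j,1},\dots,C_{j,c_j}$ be its diagonal blocks of type $j$. Schur orthogonality and Cauchy–Schwarz give
$$\int_G\langle C,T_g\rangle^2dg=\sum_j\frac1{s_j}\Big\|\sum_lC_{j,l}\Big\|_F^2\le\kappa\|C\|_F^2 .$$
By Carathéodory's theorem, $\int T_g\otimes T_g\,dg$ is a finite convex combination $\sum_iw_iT_i\otimes T_i$. Hence $\sum_iw_i\langle C,T_i\rangle^2\le\kappa\|C\|_F^2$ for all $C$. Now take $C=\sum_iw_it_iT_i$ and apply Cauchy–Schwarz to $\|C\|_F^2=\sum_iw_it_i\langle C,T_i\rangle$. ∎

Let $\Phi(y)=y-\sqrt{y\kappa}$ and $d=n+n^2$. By (2), we can fix $\epsilon\in(0,1)$ with
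$$\Phi(m+k)>2k+1+2\epsilon^2d .\tag{9}$$
Suppose that the operators failing to identify $p$ do not form a null set.

**Step 1: a random operator.** Consider pairs consisting of an operator $A$ and a law of $\zeta=(v,x_1,\dots,x_R)$ that satisfies (8) and gives $T_1v\ne x_1$ with positive probability. These pairs form a Borel set, and every failing $A$ belongs to such a pair. By the Jankov–von Neumann theorem [18, Theorem 18.1], a Borel set in a product of Polish spaces has a universally measurable selection over its projection. By Lusin's theorem, the selection is continuous on a compact set of operators of positive volume.

Draw $A$ uniformly from this set, and then draw $\zeta$ from the selected law. Each $x_i$ has conditional law $p$, so each $x_i$ is independent of $A$.

**Step 2: linearization.** Put $u_i=T_iv-x_i\in\ker A$. For some $\rho\ge1$ and compact sets $X_i$ of upper box dimension at most $k$, the event
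$$\Omega=\{\dim\operatorname{span}(u_i)=\rho,\ \ x_i\in X_i\text{ for all }i\}$$
has positive probability. Choose $\zeta^0\in\Omega$ such that every neighbourhood of it meets $\Omega$ with positive probability. Superscript $0$ denotes values at $\zeta^0$.

Write $\sum_iw_iu_i^0(u_i^0)^T=BB^T$ with $B\in\mathbb R^{n\times\rho}$, and set
$$P=\mathrm{Id}-BB^\dagger,\qquad b_i=B^\dagger u_i,\qquad \Delta=\Big(\sum_iw_iPu_ib_i^T\Big)\Big(\sum_iw_ib_ib_i^T\Big)^{-1}.$$
Then $\sum_iw_ib_i^0(b_i^0)^T=\mathrm{Id}_\rho$. The matrix $\Delta$ is continuous near $\zeta^0$ and vanishes at $\zeta^0$.

For $\zeta\in\Omega$ near $\zeta^0$, the map $B^\dagger$ is a bijection from $\operatorname{span}(u_i)$ to $\mathbb R^\rho$. So one linear map sends every $b_i$ to $Pu_i$, and this map must be $\Delta$. Consequently
$$u_i=(B+\Delta)b_i,\qquad A(B+\Delta)=0 .$$

From now on, condition on $\Omega$ and on a bounded neighbourhood of $\zeta^0$ where these identities hold, $\|b_i-b_i^0\|\le\epsilon/2$, and $\|\Delta\|\|B^\dagger\|\le\epsilon/2$. After conditioning, $A$ is bounded and has a bounded density. Also $I(A;x_i)<\infty$, because the law of $(A,x_i)$ has a bounded density with respect to a product probability measure.

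Let $z=(v,\Delta)$. It lies in the Euclidean space $\mathcal H=\mathbb R^n\oplus\{\Delta:P\Delta=\Delta\}$, of dimension at most $d$. Define linear maps on $\mathcal H$ by $L_iz=PT_iv-\Delta b_i^0$. Each realization satisfies $L_iz=Px_i+\Delta(b_i-b_i^0)$. For two realizations,
$$L_i(z-z')=P(x_i-x_i')+(\Delta-\Delta')(b_i-b_i^0)+\Delta'(b_i-b_i'),$$
and hence
$$\|L_i(z-z')\|\le\epsilon\|z-z'\|+2\|x_i-x_i'\| .\tag{10}$$

**Step 3: a Gaussian channel.** Let $Y_s=\sqrt s\,z+Z$, with $Z$ an independent standard Gaussian on $\mathcal H$. Let $\delta\to0$, $t=\delta^{-2}$ and $\Lambda=\log(1/\delta)$. Partition $X_i$ into at most $\delta^{-k-o(1)}$ Borel cells of diameter at most $\delta$, and let $\ell_i$ be the cell containing $x_i$. Put
$$\Sigma_s=\mathbb E\operatorname{Cov}(z\mid Y_s),\qquad \Sigma_s^i=\mathbb E\operatorname{Cov}(z\mid Y_s,\ell_i).$$
Then $0\preceq\Sigma_s^i\preceq\Sigma_s\preceq\mathrm{Id}/s$, where the last bound comes from the estimator $Y_s/\sqrt s$.

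The I-MMSE identity [13] states that $I(z;Y_t)=\frac12\int_0^t\operatorname{tr}\Sigma_s\,ds$ for square-integrable $z$. Subtracting its conditional version gives
$$I(\ell_i;Y_t)=\frac12\int_0^t\operatorname{tr}(\Sigma_s-\Sigma_s^i)\,ds .$$
Along a subsequence, we have limits
$$\frac1{2\Lambda}\int_1^t\Sigma_s\,ds\to\Pi,\qquad \frac{\max_iI(\ell_i;Y_t)}\Lambda\to h\in[0,k].$$
Here $0\preceq\Pi\preceq\mathrm{Id}$ and $e:=\operatorname{tr}\Pi=\lim I(z;Y_t)/\Lambda$.

Apply (10) to two conditionally independent copies given $(Y_s,\ell_i)$. This gives $\operatorname{tr}(L_i\Sigma_s^iL_i^T)\le2\epsilon^2d/s+4\delta^2$, and so
$$\operatorname{tr}(L_i\Sigma_sL_i^T)\le\|L_i\|^2\operatorname{tr}(\Sigma_s-\Sigma_s^i)+2\epsilon^2d/s+4\delta^2 .$$
Integrate over $[1,t]$, divide by $2\Lambda$ and pass to the limit. Since $\sum_iw_i\|L_i\|^2\le\sum_iw_i(1+\|b_i^0\|^2)=1+\rho$, we get
$$\sum_iw_i\operatorname{tr}(L_i\Pi L_i^T)\le(1+\rho)h+2\epsilon^2d .\tag{11}$$

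**Step 4: a lower bound on the trace.** Expanding the square gives $\sum_iw_iL_i^TL_i=\mathrm{Id}-S-H$. The operator $S=\sum_iw_iT_i^TBB^\dagger T_i$ acts on $v$, is positive semidefinite, and has trace $\rho$. The symmetric operator $H$ is given by
$$\langle z,Hz\rangle=2\langle\Delta,\mathcal Tv\rangle,\qquad \mathcal Tv=P\sum_iw_iT_iv\,(b_i^0)^T .$$
Its positive eigenvalues are the nonzero singular values of $\mathcal T$. Lemma D.1, applied to each of the $\rho$ coordinates of $b_i^0$, bounds the sum of their squares by $\rho\kappa$. Since $\Pi\succeq0$ and $\|\Pi\|_F^2\le e$, we have $\operatorname{tr}(\Pi H)\le\sqrt{e\rho\kappa}$. With (11), this yields
$$e-\rho-\sqrt{e\rho\kappa}\le(1+\rho)h+2\epsilon^2d .\tag{12}$$

**Step 5: information about the operator.** The matrix $\hat B=B+\Delta+\delta Z_\Delta$ is a function of $Y_t$, where $Z_\Delta$ is the second component of $Z$. It satisfies $\hat B^T\hat B\succeq B^TB$ and $A\hat B=\delta AZ_\Delta$. The projection $\hat Q$ onto its range therefore has rank $\rho$, and $\mathbb E\|A\hat Q\|_F^2=O(\delta^2)$.

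Let $\varphi(A\mid Y_t)$ be the centred Gaussian density with variance $\delta^2$ on the $m\rho$-dimensional component $A\hat Q$ and variance $1$ on its complement. Let $f_A$ be the density of $A$. Nonnegativity of relative entropy gives, as in [17],
$$I(A;Y_t)\ge\mathbb E\log\frac{\varphi(A\mid Y_t)}{f_A(A)}\ge m\rho\Lambda-O(1).$$
By data processing and the chain rule,
$$I(z;Y_t)\ge I(A,\ell_i;Y_t)\ge I(A;Y_t)+I(\ell_i;Y_t)-I(A;x_i).$$
Hence $e\ge m\rho+h$.

**Step 6: conclusion.** Condition (2) implies $m>\kappa$, so $0\le\Phi'\le1$ on $[m,\infty)$. Using Step 5 and then (12) divided by $\rho$,
$$\Phi(m+k)\le\Phi(e/\rho)+k-h/\rho\le k+h+1+2\epsilon^2d .$$
Since $h\le k$, this contradicts (9).

For the last claim of the theorem, put $y=m-k-1>0$. Then (2) reads $y(y-\kappa)>(2k+1)\kappa$, which holds when $y>\kappa+\sqrt{(2k+1)\kappa}$. ∎

### D.2 Proof of Proposition 2.5

Let $T$ be the given matrix, and let $X$ be a $\sigma$-compact carrier of $p$ as in Definition 2.1. Call $(A,x_0)$ *bad* if there are $v\ne x_0$ and $x_1,\dots,x_n\in X$ with $u_i:=T^iv-x_i\in\ker A$ for $0\le i\le n$. The bad pairs form a $\sigma$-compact set.

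Fix $x_0$ and consider a bad pair. Let $\rho\in[n]$ be the first index with $u_\rho=\sum_{i<\rho}\beta_iu_i$ for some $\beta\in\mathbb R^\rho$. Then $U=[u_0,\dots,u_{\rho-1}]$ has rank $\rho$. With $f_\beta(t)=t^\rho-\sum_{i<\rho}\beta_it^i$, we have
$$f_\beta(T)v=x_\rho-\sum_{i<\rho}\beta_ix_i .$$

For any $\beta^0$, the space $K=\ker f_{\beta^0}(T)$ has dimension at most $\rho\kappa$. Since $T$ is orthogonal, $K$ and $K^\perp$ are $T$-invariant, and $f_\beta(T)$ is invertible on $K^\perp$ for $\beta$ near $\beta^0$. So $v$, and hence $U$, is locally a smooth function of $x_1,\dots,x_\rho$, $\beta$, and the component of $v$ in $K$.

The solutions of $AU=0$ are locally smooth functions of $U$ and $m(n-\rho)$ further parameters. The bad operators for $x_0$ thus lie in countably many Lipschitz images of sets with upper box dimension at most
$$\rho(k+1+\kappa)+m(n-\rho)<mn .$$
They form a null set.

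By Fubini's theorem, for almost every $A$, the pair $(A,x_0)$ is not bad for $p$-almost every $x_0$. For such $A$, the coupling (8) with the matrices $T^0,\dots,T^n$ has $v=x_0$ almost surely. Hence $q=p$. ∎

## E Proof of Proposition 3.1

Suppose that $A$ identifies $p$. We first show that no $v\ne0$ lies in every $\ker(AT_g)$. Otherwise, let $\nu$ be the law of $T_gv$ under Haar measure. Then $p*\nu$ is invariant and has the same image as $p$, so $p*\nu=p$. This forces the characteristic function of $\nu$ to equal $1$ near the origin, and hence $v=0$.

Consequently there are finitely many $g_i$ and a constant $C$ with $\|x\|\le C\max_i\|AT_{g_i}x\|$ for all $x$. So a family of invariant probability measures is tight whenever its images under $A$ are tight.

Almost surely,
$$d_{\rm BL}(A_\#\hat p_t,A_\#p)\le2\,d_{\rm BL}(\hat\mu_t,A_\#p)+1/t\to0 .$$
The sequence $\hat p_t$ is therefore tight. Every limit point is invariant with image $A_\#p$, and so equals $p$.

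For the second claim, the measurements have the same law under $p^*$ and $q$, while $p^*\ne q$. ∎
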